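# ASYMPTOTICALLY EXACT MINIMAX ERROR VARIANCE FOR RECURSIVE COMPRESSED SENSING WITH A GAUSSIAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive compressed sensing takes $m$ noisy measurements of every length-$n$ window of a stream, using cyclic shifts of one matrix. We determine the minimax mean squared error for one stream entry, averaged over a Gaussian matrix and Gaussian noise of variance $\sigma^2$, with no condition on the amplitudes. Let the sparsity $k$ and the ratios $m/k$, $n/k$ tend to infinity. Over all streams with $k$-sparse windows, the error is $(\sigma^2/n)(n/k)^{(2+o(1))k/m}$. If $2k\log(n/k)/m\to\rho<\infty$, this is asymptotic to $e^\rho\sigma^2/n$. For random supports and i.i.d. amplitudes of unknown law, $e^\rho$ is replaced by an explicit function that grows only linearly in $\rho$. The optimal decoders use exhaustive search.

## FIELD OF THE WORK

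[0001] This paper concerns the accuracy with which an entry of a sparse data stream can be estimated from noisy compressed measurements of overlapping windows.

## BACKGROUND

[0002] In the scheme of Freris, Öçal and Vetterli [1], each entry is measured in $n$ consecutive windows. Their decoder detects the support of each window by LASSO, applies least squares, and averages the results. Their Error Variance theorem assumes random supports and signs, an incoherent matrix with $m\gtrsim k\log n$ rows, and nonzero amplitudes above $8\sigma\sqrt{2\log n}$. It also assumes that the noise stays uncorrelated after conditioning on correct detection.

[0003] Their proof gives a term of order $\sigma^2/n$ when all $n$ detections succeed. A second term multiplies the error of a whole window by a failure probability, whose bound decays no faster than $1/\sqrt{\log n}$. The companion paper [2] treats a normalized error, again through correct detection. Faster solvers and related streaming models appear in [3, 4].

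[0004] More is known for a single sparse regression. Verzelen [5] showed that the minimax prediction risk grows exponentially in $k\log(n/k)/m$, with unspecified constants in the exponent. Guo, Ghosh, Weng and Maleki [6] found the sharp constant when this ratio tends to zero. Debiased and leave-one-out estimators of one coefficient are studied in [7, 8, 9]. The all-or-nothing threshold $m\log(1+\mathrm{snr})=2k\log(n/k)$ of Reeves, Xu and Zadik [10] suggests the factor $e^\rho$ found below. These works do not treat overlapping windows, whose errors are dependent because they share a matrix and most of their unknowns.

## SUMMARY OF THE RESULTS

[0005] We keep the encoder of [1], with a Gaussian matrix, and change the decoder. Errors are averaged over the matrix and the noise. Theorem 1 concerns arbitrary streams with $k$-sparse windows. For $m,n\ge C_\varepsilon k$, it places the minimax error between
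$$\frac{\sigma^2}{n}(n/k)^{(2-\varepsilon)(k-1)/m}\quad\text{and}\quad\frac{\sigma^2}{n}(n/k)^{(2+\varepsilon)k/m}.$$
There is no failure term, and no assumption on amplitudes, signs or positions. The decoder has the same delay as that of [1], while the lower bound allows unlimited delay. For $m\gtrsim k\log n$ the error is $O(\sigma^2/n)$.

[0006] Theorem 2 concerns random supports with i.i.d. amplitudes of unknown law. Define
$$\Phi(s)=\int_{\mathbb R}\log\Big(1+s\,\frac{\sin^2\pi\omega}{(\pi\omega)^2}\Big)d\omega,\qquad \Psi(\rho)=\frac1{\Phi'(\Phi^{-1}(\rho))}.\tag{1}$$
If $k\to\infty$, $n/k\to\infty$ and $2k\log(n/k)/m\to\rho<\infty$, the minimax error is $(\Psi(\rho)+o(1))\sigma^2/n$. For large $\rho$, $\Psi(\rho)\sim\pi^2\rho/8$. Thus, for such streams, overlap replaces the exponential loss by a linear one.

[0007] The decoder estimates some interfering entries and treats the others as correlated noise. This idea and its link with submodularity come from multiuser communication; see Motahari and Khandani [11]. The final filter is the adaptive beamformer analyzed by Reed, Mallett and Brennan [12]. The lower bounds use the sectioned prior of sparse regression codes [13] and a resolvability argument in the style of Hayashi [14]. The overlap structure enters through two determinant inequalities, Lemmas 4 and 5.

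## DETAILED DESCRIPTION

### Notation and model

[0008] Let $A\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and let $a_j$ be its column of index $j\bmod n$. For a stream $(x_j)_{j\in\mathbb Z}$, the encoder of [1] produces
$$y^{(t)}=\sum_{j=t}^{t+n-1}x_ja_j+w^{(t)},\qquad w^{(t)}\sim\mathcal N(0,\sigma^2I_m).$$
The stream, the matrix and all noise vectors are independent. A decoder is any function of $A$ and all the $y^{(t)}$.

Put $L=\log(n/k)$ and $N=m-1$. In the proofs we rescale to $\sigma=1$, and $\lambda\in(0,1/8]$ is a small parameter. Norms are Euclidean or Frobenius. The constants $C$ may change from line to line.

[0009] The *worst-case risk* is
$$R_{\rm wc}=\inf_{\hat x_i}\sup_x\mathbb E(\hat x_i-x_i)^2,$$
where $x$ ranges over streams with at most $k$ nonzeros in every window.

A *generic stream* has a uniformly random set of $k$ support positions in each segment $[qn,(q+1)n)$, independently over $q$. Its values at these positions are i.i.d. with an arbitrary law $F$. A given entry is then usually zero, so we overwrite the entry of interest by an arbitrary value $x_i=\theta$. The *generic risk* is
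$$R_{\rm gen}=\inf_{\hat x_i}\sup_{F,\theta}\mathbb E(\hat x_i-\theta)^2 .$$

[0010] We use the following standard facts.

* **(F1)** [15] Let $\Xi$ be a $B\times B$ Wishart matrix with identity scale and $r\ge B$ degrees of freedom. Its Cholesky factor has independent entries, standard normal below the diagonal, and its $d$th squared diagonal entry is $\chi^2_{r-d+1}$. For a fixed unit vector $e$, $1/(e^\top\Xi^{-1}e)\sim\chi^2_{r-B+1}$.
* **(F2)** [16] For square-integrable $X$ and independent standard Gaussian $W$, the mutual information $\mathcal I(X;\sqrt sX+W)$ is concave in $s$. Its derivative is half the minimum mean squared error for $X$. The same holds given side information independent of $W$.
* **(F3)** [17] In a regular scalar model with constant Fisher information $J$, the Bayes risk under a smooth prior of Fisher information $J_0$ is at least $1/(J+J_0)$. One can take $J_0$ arbitrarily small.
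* **(F4)** [18] If $\psi$ is a submodular set function with $\psi(\emptyset)=0$, then $c\mapsto\int_0^1\psi(\{c>h\})\,dh$ is convex on the unit cube.
* **(F5)** On matrices $\Sigma\succeq I$, $\log\det$ is concave and 1-Lipschitz in trace norm. For $E\succeq0$, the increment $\log\det(\Sigma+E)-\log\det\Sigma$ decreases in $\Sigma$. If $I\preceq\Sigma_0\preceq\Sigma_1$, then $\operatorname{tr}(\Sigma_0^{-1}-\Sigma_1^{-1})\le\log\det\Sigma_1-\log\det\Sigma_0$. These follow by differentiating along segments.

### The decoding algorithm

[0011] Call the $n$ windows containing $x_{i+qn}$ *period $q$*. Take periods $0,\dots,Q-1$ and cut each into $D$ consecutive blocks of sizes $n_d\in\{\lfloor n/D\rfloor,\lceil n/D\rceil\}$. There are $B=QD$ blocks. Let $f_q\in\mathbb R^B$ have entries $\sqrt{n_d/n}$ on period $q$ and zero elsewhere. The $f_q$ are orthonormal.

Write $a=a_i$, and let $A'$ consist of the other columns. Let $O\in\mathbb R^{N\times m}$, a function of $a$, have orthonormal rows orthogonal to $a$.

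**Algorithm 1** (parameters $Q,D,\bar k,\lambda$).

1. Form $\tilde Y\in\mathbb R^{m\times B}$ with columns $n_d^{-1/2}\sum_{t\in\text{block }d}y^{(t)}$.
2. Set $Y=O\tilde Y$, $G=\sqrt m\,OA'$, $z=\tilde Y^\top a/\|a\|$ and $\gamma=\sqrt m\,A'^\top a/\|a\|$.
3. For each set $T$ of at most $\bar k$ columns, let $\hat U^T$ be the least squares coefficient matrix of $Y$ on $G_T$, padded with zero rows. Put $\hat\Sigma_T=(Y-G\hat U^T)^\top(Y-G\hat U^T)/N$.
4. Choose $\hat T$ minimizing $\frac N2\log\det\hat\Sigma_T+p|T|$, where $p=L/(1-2\lambda)$.
5. With $g_T=\hat\Sigma_T^{-1}f_q/(f_q^\top\hat\Sigma_T^{-1}f_q)$, output
$$\hat x_{i+qn}=\frac{g_{\hat T}^\top\big(z-(\hat U^{\hat T})^\top\gamma\big)}{\sqrt n\,\|a\|}.$$

The algorithm does not use $\sigma$.

[0012] Fix the stream. For a residue $r\not\equiv i$, let $x_{r,t}$ be the entry of window $t$ with that residue. Let $U$ have rows $u_r\in\mathbb R^B$ given by
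$$u_r(d)=(mn_d)^{-1/2}\sum_{t\in\text{block }d}x_{r,t}.$$
Then
$$Y=GU+W,\qquad z=\sqrt n\,\|a\|\sum_qx_{i+qn}f_q+U^\top\gamma+w,$$
where $G,W,\gamma,w$ are independent standard Gaussian arrays, independent of $a$.

Suppose that $x_{i+q'n}=0$ for the other periods $q'\ne q$; this is vacuous when $Q=1$. Then, conditionally on $(a,G,W)$,
$$\hat x_{i+qn}-x_{i+qn}\sim\mathcal N\Big(0,\frac{\ell_{\hat T}}{n\|a\|^2}\Big),\qquad \ell_T=\|g_T\|^2+\|(U-\hat U^T)g_T\|^2.\tag{2}$$

Let $S$ be a fixed set containing the indices of all nonzero rows of $U$. For $M\subseteq S$ put
$$\Sigma(M)=I+\sum_{r\in M}u_ru_r^\top,\qquad\varphi(M)=\log\det\Sigma(M).$$

### Preliminary lemmas

[0013] **Lemma 1.** *Let $\xi,\zeta$ be independent centered Gaussian vectors with $\operatorname{Cov}\zeta=\Sigma'\succ0$ and $\operatorname{Cov}(\xi+\zeta)=\Sigma$. Write $p_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. Let $\iota=\log[p_{\Sigma'}(\zeta)/p_\Sigma(\xi+\zeta)]$, whose mean is $\bar\iota=\frac12\log(\det\Sigma/\det\Sigma')$. Then $\mathbb Ee^{\pm\lambda(\iota-\bar\iota)}\le e^{\lambda^2\bar\iota}$.*

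*Proof.* Change basis so that $\Sigma=I$ and $\Sigma'=\operatorname{diag}(1-r_d^2)$. Coordinate $d$ contributes to $\iota-\bar\iota$ half the difference of the squares of two standard normals with correlation $\sqrt{1-r_d^2}$. This is $r_d$ times a product of two independent standard normals. Its moment generating function at $\pm\lambda$ is $(1-\lambda^2r_d^2)^{-1/2}\le(1-r_d^2)^{-\lambda^2/2}$. Multiply over $d$. ∎

[0014] For $M\subseteq S$, the matrix $R_M=G_MU_M+W$ has independent $\mathcal N(0,\Sigma(M))$ rows. Define the true and fitted negative log-likelihoods
$$\mathcal L_0(M)=\tfrac N2\varphi(M)+\tfrac12\operatorname{tr}\big(\Sigma(M)^{-1}R_M^\top R_M\big),\qquad \mathcal L(T)=\tfrac N2(\log\det\hat\Sigma_T+B).$$
Put $\Delta_T=\mathcal L_0(S\setminus T)-\mathcal L(T)$ and $V_T=1/(f_q^\top\Sigma(S\setminus T)^{-1}f_q)$.

**Lemma 2.** *Fix $T$ with $|T|=t$ and $\lambda N\ge2(t+B)$. Then $\Delta_T\ge0$ and $\ell_T\ge V_T$. With $C=C(\lambda,B)$,*
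$$\mathbb Ee^{(1-\lambda)\Delta_T}\le e^{C(t+1)},\qquad\mathbb E(\ell_T/V_T)^{N/4}\le e^{C(t+1)}.$$

*Proof.* The matrix $R_{S\setminus T}=Y-G_TU_T$ is independent of $G_T$. Whiten it, and split it along the column space of $G_T$ and its orthogonal complement. By (F1),
$$2\Delta_T\overset d=\chi^2_{tB+B(B-1)/2}+\sum_{d=1}^B\big(X_d-N-N\log(X_d/N)\big),$$
with independent terms and $X_d\sim\chi^2_{N-h}$, $h=t+d-1$. All terms are nonnegative. At the argument $(1-\lambda)/2$, the first has moment generating function $\lambda^{-(tB+B(B-1)/2)/2}$. That of the $d$th summand is
$$\Big(\frac Ne\Big)^{\frac{(1-\lambda)N}2}\frac{(2/\lambda)^{\frac{\lambda N-h}2}\,\Gamma(\frac{\lambda N-h}2)}{2^{\frac{N-h}2}\,\Gamma(\frac{N-h}2)}\le C\Big(\frac N{N-h}\Big)^{\frac{N-h}2}\le Ce^{h/2},$$
by Stirling's formula. This proves the first bound.

The pair $(g_T,\hat U^Tg_T)$ minimizes $\|Yg-Gb\|^2$ subject to $f_q^\top g=1$ and $\operatorname{supp}b\subseteq T$. This is ordinary least squares of $Yf_q$ on $h=t+B-1$ jointly Gaussian regressors. The population mean square of the fitted residual is $\ell_T$, and the smallest possible value is $V_T$.

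After whitening the regressors, $\ell_T/V_T-1$ has the law of $\xi^\top\Xi^{-1}\xi$. Here $\xi$ is standard normal in $\mathbb R^h$, and $\Xi$ is an independent Wishart matrix with $N$ degrees of freedom. By (F1), $V_T/\ell_T$ is Beta$(\alpha,h/2)$ with $\alpha=(N-h+1)/2\ge3N/8$. Hence
$$\mathbb E(\ell_T/V_T)^{N/4}=\frac{\Gamma(\alpha+h/2)}{\Gamma(\alpha)}\cdot\frac{\Gamma(\alpha-N/4)}{\Gamma(\alpha-N/4+h/2)}\le e^{Ch}.\qquad∎$$

[0015] The next lemma takes the place of support detection. Entries may be missed, but each group of missed entries contributes a limited amount to the log-determinant.

**Lemma 3.** *Fix $\lambda,B,K_0$. There is $C$ such that the following holds whenever $|S|\le\bar k\le K_0k$, $m\ge Ck$ and $n\ge3k$. For each $q$ there is a random variable $Z\ge0$ with $\mathbb Ee^{\lambda Z/24}\le e^{Ck}$ such that the missed set $M=S\setminus\hat T$ satisfies*
$$\varphi(M)-\varphi(M')\le\frac{2p|M\setminus M'|+Z}{(1-\lambda)N}\quad\text{for all }M'\subseteq M,\tag{3}$$
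$$\ell_{\hat T}\le\frac{e^{Z/N}}{f_q^\top\Sigma(M)^{-1}f_q}.\tag{4}$$

*Proof.* Define the nonnegative variables
$$Z_1=\max_{M_2\subseteq M_1\subseteq S}\Big[(1-\lambda)\tfrac N2\big(\varphi(M_1)-\varphi(M_2)\big)-\mathcal L_0(M_1)+\mathcal L_0(M_2)\Big],$$
$$Z_2=\max_{|T|\le\bar k}\big[(1-\lambda)\Delta_T-L|T\setminus S|\big],\qquad Z_3=\max_{|T|\le\bar k}\big[\tfrac N4\log(\ell_T/V_T)-L|T\setminus S|\big].$$
Lemma 1 applies to $\iota=\mathcal L_0(M_1)-\mathcal L_0(M_2)$. Summing over pairs gives $\mathbb Ee^{\lambda Z_1}\le3^{\bar k}$. Also
$$\sum_Te^{-L|T\setminus S|}\le2^{\bar k}(1+k/n)^n\le2^{\bar k}e^k,$$
so Lemma 2 gives $\mathbb Ee^{Z_2},\mathbb Ee^{Z_3}\le e^{Ck}$.

Let $v=|\hat T\setminus S|$. Compare $\hat T$ in step 4 with the admissible set $S\setminus M'$. Since $\Delta_{S\setminus M'}\ge0$ and $p-L/(1-\lambda)\ge\lambda L$,
$$\mathcal L_0(M)-\mathcal L_0(M')\le p|M\setminus M'|+\Delta_{\hat T}-pv\le p|M\setminus M'|+2Z_2-\lambda Lv.$$
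Taking $M'=M$ shows that $Lv\le2Z_2/\lambda$. The definitions of $Z_1$ and $Z_3$ now give (3) and (4) with $Z=2Z_1+8Z_2/\lambda+4Z_3$. Hölder's inequality gives the moment bound. ∎

[0016] Up to $2k$ nonzeros interfere with $x_i$ during one period. The next inequality allows us to pay only for those present in one block at a time.

**Lemma 4.** *Let $M_d=\{r\in M:u_r(d)=0\}$. For every $f\in\mathbb R^B$,*
$$f^\top\Sigma(M)^{-1}f\ge\sum_df(d)^2\,e^{\varphi(M_d)-\varphi(M)}.$$

*Proof.* Let $\mathsf V$ have as columns the coordinate vectors $e_d$ and the $u_r$, $r\in M$. Then $\Sigma=\Sigma(M)=\mathsf V\mathsf V^\top$. By the Cauchy–Binet formula,
$$\det\Sigma\cdot f^\top\Sigma^{-1}f=\det(\Sigma+ff^\top)-\det\Sigma=\sum_{|J|=B-1}\det[f,\mathsf V_J]^2 .$$
If all columns of $\mathsf V_J$ vanish in coordinate $d$, the summand is $f(d)^2\det[e_d,\mathsf V_J]^2$. These summands total $f(d)^2\det\Sigma(M_d)$, because every basis drawn from the vectors defining $\Sigma(M_d)$ contains $e_d$. A linearly independent family of $B-1$ vectors cannot vanish in two coordinates. So no nonzero summand is counted twice. ∎

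[0017] For generic streams we compare with a cyclic model. For $d\in\mathbb Z_B$, let $v_d$ be $D^{-1/2}$ times the indicator of $\{d,\dots,d+D-1\}\subseteq\mathbb Z_B$. Put
$$K=\frac1D\sum_dv_dv_d^\top,\qquad\Phi_0(s)=\frac1Q\log\det(I+sK).$$
By symmetry, $v_d^\top(I+sK)^{-1}v_d=\Phi_0'(s)$ for every $d$. The circulant matrix $K$ has eigenvalues
$$\frac{\sin^2\pi\omega}{D^2\sin^2(\pi\omega/D)}\le\min\Big\{1,\frac1{4\omega^2}\Big\},\qquad\omega\in Q^{-1}\mathbb Z\cap(-D/2,D/2].$$
By dominated convergence, $\Phi_0(s)\to\Phi(s)$ and $\Phi_0'(s)\to\Phi'(s)$ as $Q,D\to\infty$.

**Lemma 5.** *Let $P_l\ge0$ be finitely many numbers, let $c_{d,l}\in[0,1]$, and put $\bar c_l=B^{-1}\sum_dc_{d,l}$. Then*
$$\log\det\Big(I+\frac1D\sum_{d,l}c_{d,l}P_l\,v_dv_d^\top\Big)\ge Q\int_0^1\Phi_0\Big(\sum_{l:\,\bar c_l>h}P_l\Big)dh.$$

*Proof.* Let $\psi(E)$ be the left side when $c$ is the indicator of $E$. By (F5), $\psi$ is submodular, and by concavity the left side is at least $\int_0^1\psi(\{c>h\})\,dh$. This integral is convex in $c$ by (F4), and it is invariant under cyclic shifts of $d$. Averaging $c$ over the shifts cannot increase it, and yields the right side. ∎

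[0018] Both lower bounds use the following prior. Take $\kappa$ sets of $\nu$ stream indices each, called *sections*. All $\kappa\nu$ indices have distinct residues, different from that of $i$. In section $b$, an independent uniform index $j_b$ receives the value $\mu\sqrt{m/n}$. All other entries vanish, except for one target entry of value $\theta$.

We consider $Q'$ distinct possible targets $i_q\equiv i\pmod n$. Let $nJ_q$ be the Fisher information about $\theta$ in $A$ and all measurements when the target is $i_q$.

Let $h_j$ be $n^{-1/2}$ times the indicator of the windows containing $x_j$. Let $H$ have the orthonormal columns $h_{i_q}$. Suppose that unit vectors $\bar h_b$, possibly in a larger Euclidean space, satisfy $\|h_j-\bar h_b\|\le\delta\le1/2$ throughout section $b$. Put
$$P=\kappa\mu^2,\qquad\Sigma_{-T}=I+\mu^2\sum_{b\notin T}\bar h_b\bar h_b^\top,\qquad\Sigma=\Sigma_{-\emptyset}.$$

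**Lemma 6.** *Suppose that, for some $\beta\ge0$ and every set $T$ of sections,*
$$\frac m2\log\frac{\det\Sigma}{\det\Sigma_{-T}}\le(1-3\lambda)|T|\log\nu+m\beta.\tag{5}$$
*Then for $0<\eta\le\lambda$,*
$$\sum_qJ_q\le\operatorname{tr}(H^\top\Sigma^{-1}H)+\eta\min\{Q',P\}+\frac1\eta\Big(12\delta P+4\beta+\frac{2\kappa\,\nu^{-\lambda^2}}{\lambda m}\Big).\tag{6}$$

*Proof.* We work in the finite-dimensional span of the vectors involved, adding or removing coordinates of pure noise. The data are
$$\sqrt n\,\theta\,a h_{i_q}^\top+X+W,\qquad X=\mu\sqrt m\sum_ba_{j_b}h_{j_b}^\top,$$
with $W$ standard Gaussian.

*Step 1: reduction to mutual information.* The score is $\sqrt n\,a^\top\mathbb E[W\mid X+W,A']\,h_{i_q}$. The vector $a$ is independent of $(X,W,A')$ and has covariance $I/m$. Hence
$$J_q=1-\frac1m\mathbb E\big\|(X-\mathbb E[X\mid X+W,A'])h_{i_q}\big\|^2 .$$
Let $\Gamma=(I+\eta HH^\top)^{1/2}$ and $\mathcal I(\eta)=\mathcal I(\mathbf j;X\Gamma+W\mid A)$, where $\mathbf j=(j_b)$. Apply (F2), treating the component orthogonal to $H$ as side information. This gives
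$$\sum_qJ_q=Q'-\frac2m\mathcal I'(0)\le Q'-\frac{2(\mathcal I(\eta)-\mathcal I(0))}{m\eta}.\tag{7}$$

*Step 2: replacing $h_{j_b}$ by $\bar h_b$.* Let $\bar X$ and $\bar{\mathcal I}$ denote the quantities after this replacement. For functions $X_1,X_2$ of $(\mathbf j,A)$, write $X_1+W$ as the sum of $X_2+W_1$ and $X_1-X_2+W_2$, with independent noises of variances $1-\delta$ and $\delta$. Data processing and (F2) give
$$\mathcal I(\mathbf j;X_1+W\mid A)\le\frac{\mathcal I(\mathbf j;X_2+W\mid A)}{1-\delta}+\frac{\mathbb E\|X_1-X_2\|^2}{2\delta}.$$
Both $X\Gamma$ and $\bar X\Gamma$ have mean energy at most $2mP$, so their informations are at most $mP$. Their difference has mean energy at most $2\delta^2mP$. Therefore $|\mathcal I-\bar{\mathcal I}|\le3\delta mP$, both at $0$ and at $\eta$.

*Step 3: resolvability.* The output $\bar Y=\bar X\Gamma+W$ is marginally Gaussian, so
$$\bar{\mathcal I}(\eta)=\frac m2\log\det\big(I+\Gamma(\Sigma-I)\Gamma\big)-\mathcal D(\eta),\qquad\mathcal D(\eta)=\mathcal I(A;\bar Y)\ge0.$$
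In terms of densities,
$$\mathcal D(\eta)=\mathbb E\log\Big[\nu^{-\kappa}\sum_{\mathbf j'}\frac{p(\bar Y\mid\mathbf j',A)}{p(\bar Y)}\Big].$$
Apply Jensen's inequality over the columns not selected by $\mathbf j$. At most $\nu^{\kappa-|T|}$ choices $\mathbf j'$ agree with $\mathbf j$ exactly on $T$. For each, the averaged density ratio is $e^{\iota_T}$, where $\iota_T$ is the variable of Lemma 1 with $\xi$ the contribution of the sections in $T$.

Since $\Gamma^{-2}+\Sigma_{-T}-I\succeq\Sigma_{-T}/(1+\eta)$, the mean $\bar\iota_T$ is at most $1+\eta$ times the left side of (5). Using $(\sum t_i)^\lambda\le\sum t_i^\lambda$, Lemma 1 and $(1+\lambda)^2(1-3\lambda)\le1-\lambda$, we obtain
$$\mathcal D(\eta)\le\frac1\lambda\log\sum_T\nu^{-\lambda|T|}\,\mathbb Ee^{\lambda\iota_T}\le2m\beta+\frac1\lambda\log\sum_T\nu^{-\lambda^2|T|}\le2m\beta+\frac\kappa\lambda\nu^{-\lambda^2}.$$

*Step 4: conclusion.* Put $E=H^\top(I-\Sigma^{-1})H$. Then $0\preceq E\preceq I$ and $\operatorname{tr}E\le\min\{Q',P\}$. Between $0$ and $\eta$, the log-determinant in Step 3 increases by
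$$\log\det(I+\eta E)\ge\eta(1-\eta)\operatorname{tr}E.$$
Substituting these bounds into (7) gives (6). ∎

### Estimation error variance

[0019] **Theorem 1 (arbitrary streams).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for $k\ge1$ and $m,n\ge C_\varepsilon k$,*
$$\frac{\sigma^2}n\Big(\frac nk\Big)^{(2-\varepsilon)(k-1)/m}\le R_{\rm wc}\le\frac{\sigma^2}n\Big(\frac nk\Big)^{(2+\varepsilon)k/m}.$$
*Algorithm 1 with $Q=1$ achieves the upper bound. It is unbiased and reads only the $n$ windows containing $x_i$. The fourth moment of its error is at most four times the square of the upper bound.*

[0020] *Proof of the upper bound.* Take $Q=1$ and $\bar k=2k$. Let $k_d$ be the number of residues with $u_r(d)\ne0$. It is at most $k$ plus the number of nonzeros among $x_{i+1},\dots,x_{i+n-1}$ that enter during block $d$. There are at most $k$ such nonzeros in total, and $n_d\le2n/D$. Thus
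$$\sum_df_0(d)^2k_d\le(1+2/D)k.$$

Apply (3) with $M'=M_d$, then Lemma 4 and Jensen's inequality with weights $f_0(d)^2$. Together with (4), this gives
$$\ell_{\hat T}\le\exp\Big(\frac{2(1+2/D)\,kL}{(1-\lambda)(1-2\lambda)N}+\frac{3Z}N\Big).$$
For $N\ge144/\lambda$, Lemma 3 and Jensen's inequality give $\mathbb Ee^{6Z/N}\le e^{Ck/N}$. Moreover,
$$\mathbb E\|a\|^{-2}=\frac m{m-2},\qquad\mathbb E\|a\|^{-4}=\frac{m^2}{(m-2)(m-4)}.$$

Choose $\lambda$ and $1/D$ small in terms of $\varepsilon$. Then choose $C_\varepsilon$ so large that the terms $O(k/N)$, and the replacement of $N$ by $m$, cost at most $\varepsilon kL/(2m)$ in the exponent. Unbiasedness and both moment bounds follow from (2). ∎

[0021] *Proof of the lower bound.* If only $x_i$ is unknown, its Fisher information is $n$. By (F3) this settles $k=1$.

For $k\ge2$, use Lemma 6 with $\kappa=k-1$, the single target $i$, and $\bar h_b=h_i$ for all $b$. Choose
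$$\frac m2\log(1+P)=(1-4\lambda)\kappa L,\qquad\eta=\frac\lambda{(1+P)^2},\qquad\delta=\eta^2,\qquad\nu=\Big\lfloor\frac{\delta^2n}{2k}\Big\rfloor .$$
Let the sections partition $\{i+1,\dots,i+\kappa\nu\}$. Then $\|h_j-h_i\|^2=2|j-i|/n\le\delta^2$, and the stream has at most $k$ nonzeros.

We have $\log(1+P)\le2L/C_\varepsilon$ and $L\ge\log C_\varepsilon$. For large $C_\varepsilon$ it follows that
$$\log\nu\ge(1-\lambda)L,\qquad\nu^{\lambda^2}\ge2(1+P)^4/\lambda^3,\qquad\kappa/m\le P.$$
By concavity of the logarithm, the left side of (5) is at most $(|T|/\kappa)\frac m2\log(1+P)$. So (5) holds with $\beta=0$, and (6) gives
$$J\le\frac1{1+P}+\frac{14\lambda P}{(1+P)^2}\le(1+P)^{-1+14\lambda}.$$
By (F3), $nR_{\rm wc}\ge\exp\big(2(1-14\lambda)(1-4\lambda)\kappa L/m\big)$. Take $\lambda=\varepsilon/36$. ∎

[0022] **Theorem 2 (generic streams).** *Let $k\to\infty$, $n/k\to\infty$ and $2k\log(n/k)/m\to\rho\in[0,\infty)$. Then, for any choice of the index $i$,*
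$$\frac n{\sigma^2}R_{\rm gen}\longrightarrow\Psi(\rho),$$
*with $\Psi$ as in (1). For every $\varepsilon>0$, a decoder that knows $k$ and $\sigma$, but not $F$, comes within $\varepsilon$ of this limit while reading $O_{\varepsilon,\rho}(n)$ consecutive windows around $i$.*

[0023] *Proof of the upper bound.* Fix $s$ with $\Phi(s)>\rho$, and numbers $\rho<\rho_1<\rho_2<\Phi(s)$. Choose $\lambda$ so that eventually $2p/((1-\lambda)N)\le\rho_1/k$. Let $\Lambda,Q,D$ be large fixed integers with $\Phi_0(s)>\rho_2$, and put
$$\eta=\frac1\Lambda+\frac1Q+\frac\Lambda{\sqrt D}.$$
Constants in $O(\cdot)$ depend only on $s,\rho_1,\rho_2$. All limits are uniform in $F$ and $\theta$.

Draw $q$ uniformly from $\{0,\dots,Q-1\}$. Run Algorithm 1 with $\bar k=(Q+2)k$ on the $Q$ periods that place the target in period $q$. The model is invariant under shifts by $n$, so we may instead fix the periods and take $i+qn$ as the target. Then $U$ and $\hat T$ depend on neither $q$ nor $\theta$. Let $S$ consist of the residues, other than that of $i$, of support positions met by these periods.

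*Step 1: amplitude layers.* For $0\le d<(Q-1)D$, let *cell $d$* consist of the indices with $(j-i)/n\in[d/D,(d+1)/D)$. Call a support position *solitary* if its residue differs from that of $i$ and of all other support positions involved. The expected number of other support positions is $o(k)$. For a solitary position $j$ in cell $d$, the corresponding row of $U$ is $x_j\sqrt{n/m}$ times a vector of norm at most 1 within distance $2/\sqrt D$ of $v_d$, once $n$ is large.

Write $knx_j^2/m=\pi(\xi_j)$, with $\pi$ nondecreasing and the $\xi_j$ independent and uniform on $[0,1)$. Assign $j$ to *layer* $\lfloor\Lambda\xi_j\rfloor$. With probability tending to one, each cell has $(1+o(1))k/(D\Lambda)$ solitary positions in each layer. We work on this event.

For $1\le l<\Lambda$ put $P_l=\min\{\pi(l/\Lambda)/\Lambda,\ s\}$. Let $l_*$ minimize
$$\Phi_0(P_1+\dots+P_l)-\rho_2l/\Lambda,\qquad0\le l<\Lambda,$$
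and put $s_*=P_1+\dots+P_{l_*}$. Comparison with $l=0$ gives $\Phi_0(s_*)\le\rho_2$. Hence $s_*<s$, and none of $P_1,\dots,P_{l_*}$ is truncated. Since the $P_l$ are nondecreasing, minimality also gives
$$\Phi_0\Big(s_*+\sum_{l\in\mathcal A}P_l\Big)-\Phi_0(s_*)\ge\frac{\rho_2|\mathcal A|}\Lambda\qquad\text{for }\mathcal A\subseteq\{l_*+1,\dots,\Lambda-1\}.\tag{8}$$

Call the residue of a solitary position in a cell *weak* if its layer is below $l_*$, and *strong* if it is above $l_*$. Only $O(\eta Qk)$ elements of $S$ are neither. A weak position in layer $l$ has $\pi(\xi_j)\le\Lambda P_{l+1}$. Therefore
$$\Sigma(\text{weak})\preceq I+s_*K+E_0,\qquad E_0\succeq0,\quad\operatorname{tr}E_0=O(\eta Q).\tag{9}$$

*Step 2: few strong entries are missed.* Let $M'$ and $M''$ be the weak and strong parts of the missed set $M$. Since $k/m\to0$, we have $Z/N\to0$ in probability. So, with probability tending to one, (3) gives
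$$\varphi(M)-\varphi(M')\le\rho_1|M''|/k+O(\eta Q).\tag{10}$$

For a bound in the other direction, keep only the rows of $M''$ in this increment, and decrease $\pi(\xi_j)$ to $\Lambda P_l$ in layer $l$. Replace their directions by the $v_d$, at a cost $O(Q\Lambda/\sqrt D)$ in trace norm. Put $c_{d,l}=\min\{1,D\Lambda|M''_{d,l}|/k\}$, where $M''_{d,l}$ is the part of $M''$ in cell $d$ and layer $l$. Put $c_{d,l}=0$ for the remaining $d$. By (9) and (F5), then Lemma 5 and (8),
$$\begin{aligned}\varphi(M)-\varphi(M')&\ge\log\det\Big(I+s_*K+\frac1D\sum_{d,l}c_{d,l}P_lv_dv_d^\top\Big)-Q\Phi_0(s_*)-O(\eta Q)\\&\ge\frac{Q\rho_2}\Lambda\sum_l\bar c_l-O(\eta Q)\\&\ge\rho_2|M''|/k-O(\eta Q).\end{aligned}$$
In Lemma 5, the term $s_*K$ is treated as an extra layer with $c\equiv1$. Comparison with (10) gives $|M''|/k=O(\eta Q)$. Hence $\varphi(M)-\varphi(M')=O(\eta Q)$.

*Step 3: the variance in a typical period.* Apply the trace inequality of (F5) to the pairs $\Sigma(M')\preceq\Sigma(M)$ and $I+s_*K\preceq I+s_*K+E_0$. The $f_q$ are orthonormal, $f_q\to v_{qD}$, and $\Phi_0'(s_*)\ge\Phi_0'(s)$. With (9), this yields
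$$f_q^\top\Sigma(M)^{-1}f_q\ge\Phi_0'(s)-\epsilon_q,\qquad\epsilon_q\ge0,\quad\sum_q\epsilon_q=O(\eta Q).$$
The other entries $x_{i+q'n}$ in these periods all vanish with probability at least $1-Qk/n$.

By Markov's inequality and (4), there is therefore an event $\mathcal G$ of probability $1-O(\sqrt\eta)-o(1)$ on which (2) holds and
$$\ell_{\hat T}\le\frac{1+o(1)}{\Phi_0'(s)-\sqrt\eta}.$$
This event is independent of $(a,\gamma,w)$.

*Step 4: clipping.* Every window is $(2k+1)$-sparse. Theorem 1 therefore supplies a pilot estimate whose error $e_1/\sqrt n$ satisfies $\mathbb Ee_1^4=O(1)$. Project the estimate above, whose error we denote by $e_2/\sqrt n$, onto the interval of radius $\tau/\sqrt n$ around the pilot. Let $e/\sqrt n$ be the resulting error.

If $|e_1|\le\tau$, then $|e|\le\min\{|e_2|,2\tau\}$. Otherwise $|e|\le2|e_1|$. Thus
$$\mathbb Ee^2\le\mathbb E[e_2^2\mathbf 1_{\mathcal G}]+4\tau^2\,\mathbb P(\mathcal G^c)+4\,\mathbb Ee_1^4/\tau^2,$$
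and so
$$\limsup\mathbb Ee^2\le\frac1{\Phi_0'(s)-\sqrt\eta}+O(\tau^2\sqrt\eta+\tau^{-2}).$$
Choose $s$ close to $\Phi^{-1}(\rho)$, then $\tau$ large, then $\Lambda$, and finally $Q$ and $D$. The right side is then at most $\Psi(\rho)+\varepsilon$. Averaging the output over $q$ removes the randomization without increasing the risk. ∎

[0024] *Proof of the lower bound.* Revealing all other entries gives $nR_{\rm gen}\ge1$, which settles $\rho=0$. Let $\rho>0$, and assume $0\le i<n$ by shift invariance. Fix $s>0$ with $\Phi(s)<\rho$. Choose $\lambda$ small and $Q,D$ large so that
$$\Phi_0(s)<(1-\lambda)(1-3\lambda)\rho.\tag{11}$$
Put $\kappa_0=\lfloor(1-\lambda)k/D\rfloor$ and $\mu^2=s/(D\kappa_0)$. Let $F$ be the point mass at $\mu\sqrt{m/n}$.

*Step 1: reduction to sections.* Divide $[0,(Q-1)n)$ into the cells $\{j:j/n\in[d/D,(d+1)/D)\}$, and define solitary positions within this range. With probability tending to one, each cell has at least $\kappa_0$ of them. If this fails, reveal the whole stream before overwriting. Otherwise choose $\kappa_0$ solitary positions at random in each cell, and reveal that stream with the chosen entries erased.

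Call a residue *free* if it differs from that of $i$ and carries no revealed nonzero in this range. Given what is revealed, the hidden positions are uniform among placements in their cells with distinct free residues. Indeed, all such placements give equally likely streams, with the same number of solitary positions in each cell.

Let $\nu=\lfloor n/(2Qk)\rfloor$. A uniform placement can be generated in two stages. First draw $\kappa_0$ sections of size $\nu$ in each cell, uniformly subject to all residues being free and distinct. Then draw one uniform position from each section. There is enough room, because $(Q-1)\kappa_0\nu\le n/(2D)$. Reveal the sections too, and subtract the known entries from the measurements. What remains is the prior of [0018], with $\kappa=(Q-1)D\kappa_0$ and $P=(Q-1)s$.

*Step 2: verification of (5).* Identify windows with intervals of length $1/n$, so that $h_j$ becomes the indicator of $[j/n,j/n+1)$ in $L^2[0,Q)$. Likewise identify $v_d$ with the indicator of $[d/D,d/D+1)$ modulo $Q$. For sections in cell $d$ take $\bar h_b=v_d$, with $\delta=\sqrt{2/D}$.

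The matrix $I+sK-\Sigma$ is positive semidefinite with trace $s$. Hence $\log\det\Sigma\le Q\Phi_0(s)$. Lemma 5 with one layer gives
$$\log\det\Sigma_{-T}\ge\Big(Q-1-\frac{|T|}{D\kappa_0}\Big)\Phi_0(s).$$
We have $\log\nu\sim L$, $m\sim2kL/\rho$ and $\Phi_0(s)\le s$. So (11) implies that (5) eventually holds with $\beta=s/2$.

*Step 3: conclusion.* Use the $Q'=Q-1$ targets $i+qn$, $0\le q\le Q-2$. Each $h_{i+qn}$ is within $\delta$ of some $v_d$. By (F5),
$$\operatorname{tr}(H^\top\Sigma^{-1}H)\le Q'(\Phi_0'(s)+2\delta)+s.$$
Since $\kappa/m\to0$, Lemma 6 gives, for any fixed $\eta\in(0,\lambda]$,
$$\frac1{Q'}\sum_qJ_q\le\Phi_0'(s)+2\delta+\frac s{Q'}+\eta+\frac{12\delta s+2s/Q'}\eta+o(1).\tag{12}$$

All these targets have the same minimax risk $R_{\rm gen}$. Apply (F3) conditionally on the revealed information, average over $q$, and use the convexity of $1/J$. This bounds $nR_{\rm gen}$ below by $1-o(1)$ times the reciprocal of the right side of (12). Letting $Q,D\to\infty$, then $\eta\to0$, and then $s\uparrow\Phi^{-1}(\rho)$ gives $\liminf nR_{\rm gen}\ge\Psi(\rho)$. ∎

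[0025] To compare the two theorems, write $\mathsf s(\omega)=\sin^2(\pi\omega)/(\pi\omega)^2$. Then $\mathsf s\le1$, $\int\mathsf s=1$ and $\int\mathsf s^2=2/3$. For $s>0$ it follows that $\Phi'(s)>1/(1+s)$ and $\Phi(s)>\log(1+s)$. Hence
$$\Psi(\rho)<e^\rho\quad(\rho>0),\qquad\Psi(\rho)=1+\tfrac23\rho+O(\rho^2)\quad(\rho\to0).$$
For large $s$, substitute $\omega=\sqrt s\,u/\pi$ and average over the rapidly oscillating sine. This gives $\Phi(s)\sim4\sqrt s/\pi$ and $\Phi'(s)\sim2/(\pi\sqrt s)$. Therefore $\Psi(\rho)\sim\pi^2\rho/8$ as $\rho\to\infty$.

### Computational complexity

[0026] Step 4 of Algorithm 1 is an exhaustive search, and we do not claim that $e^\rho$ or $\Psi(\rho)$ can be reached in polynomial time when $\rho>0$. With as many measurements as in [1], a fast variant gives the order $\sigma^2/n$.

Take $Q=D=1$, so that $Y=Gu+W$ with a $2k$-sparse vector $u$, and $g=1$. Replace steps 3 and 4 by iterative hard thresholding [19]. Starting from $u^0=0$, let $u^{t+1}$ keep the $2k$ entries of $u^t+G^\top(Y-Gu^t)/N$ that are largest in magnitude. Stop after $\lceil\log_2(m+\|Y\|/\sigma)\rceil$ iterations. Each costs $O(mn)$ operations.

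**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. If $n\ge Ck$ and $m\ge Ck\log(n/k)$, then for each $i$ there is an event $\mathcal E$, depending only on $A$ and of probability at least $1-2e^{-cm}$, such that for every stream with $k$-sparse windows this variant satisfies*
$$\mathbb E\big[(\hat x_i-x_i)^2\mathbf 1_{\mathcal E}\big]\le\frac{\sigma^2}n\Big(1+\frac{Ck\log(n/k)}m\Big).$$

*Proof.* Let $\mathcal E$ be the event that $G/\sqrt N$ has restricted isometry constant $\delta_{6k}\le1/4$. It has the stated probability by [20]. Put $\zeta=\max_{|\Omega|\le4k}\|G_\Omega^\top W\|/N$.

Restricting an iteration to $\operatorname{supp}u\cup\operatorname{supp}u^{t+1}$ gives, on $\mathcal E$,
$$\|u^{t+1}-u\|\le\tfrac12\|u^t-u\|+2\zeta.$$
Also $\|u\|\le2(\|Y\|+\|W\|)/\sqrt N$ on $\mathcal E$. The final iterate $\hat u$ therefore satisfies
$$\|\hat u-u\|\le4\zeta+2(1+\|W\|/m)/\sqrt N.$$
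The vector $G^\top W/\|W\|$ is standard Gaussian and independent of $W$. The sum of its $4k$ largest squared entries has mean $O(kL)$, so $\mathbb E\zeta^2=O(kL/N)$. Now apply (2) with $\ell=1+\|\hat u-u\|^2$. ∎

## WHAT IS CLAIMED

For the encoder of [1], with the error averaged over a Gaussian matrix and Gaussian noise:

1. Over streams with $k$-sparse windows, the minimax error of an entry is $(\sigma^2/n)(n/k)^{(2+o(1))k/m}$ as $k$, $m/k$ and $n/k$ tend to infinity.
2. Over generic streams it is $(\Psi(\rho)+o(1))\sigma^2/n$ if, in addition, $2k\log(n/k)/m\to\rho<\infty$.
3. For $n\ge Ck$ and $m\ge Ck\log(n/k)$, a polynomial-time decoder has error $O(\sigma^2/n)$ on streams with $k$-sparse windows, outside an exponentially unlikely set of matrices.
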